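# The Minimum Delay of Distributed Learning over Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how little uplink delay suffices to reach a $\delta$-stationary point when $M$ devices train an $n$-dimensional model and their per-bit delays change arbitrarily over time. We allow all protocols, including randomized ones that use any encoding and know all future delays. For smooth global losses in high dimension, we show that every successful protocol passes through many disjoint time windows, in each of which every device sends $\Omega(n)$ bits. This determines the minimum delay for every delay sequence, up to a constant in accuracy and a factor $O(\log M)$ in delay. We then determine the cost of not knowing the future. Given $K$ times the optimal delay budget, where $K$ is at least a large constant times $\log^2M$, the best online protocol loses a factor $\Theta(1+\log M/\log K)$ in accuracy. A simple threshold rule, FrameSync, attains this factor. For smooth local losses and fixed $M$, FrameSync is within constant factors of every clairvoyant protocol.

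## CCS Concepts

• **Computing methodologies** → **Machine learning**; • **Theory of computation** → **Online algorithms**; **Communication complexity**.

## Keywords

Distributed Learning, Sparsification, Delay, Lower Bounds, Competitive Analysis

## 1 Introduction

In distributed training over a shared uplink, the time needed to send a bit depends on the device and on the moment. A device can compress its update or wait for a better channel. Either choice saves time and may slow convergence.

Moradi Kalarde et al. [1] posed the resulting problem: minimize the total delay over $T$ iterations subject to reaching a $\delta$-stationary point. Their algorithm, AdaSparse, adapts the thresholds of an error-feedback sparsifier. Its analysis replaces the convergence constraint by a sufficient condition, and it measures regret against a per-iteration benchmark evaluated on AdaSparse's own trajectory. This leaves two questions open. What is the minimum delay? How close can a protocol come to it without knowing future channels?

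The obstacle identified in [1] is that each transmission changes all later gradients. We avoid comparing trajectories by proving a property shared by all successful protocols. It reduces the learning problem to a problem about the delays alone.

The contributions are as follows:

- We prove a synchronization theorem. On suitable instances, reaching accuracy $\delta$ requires $\Omega(L\Delta/\delta)$ disjoint windows of length $\Omega(\sigma^2/(M\delta))$, in each of which every device sends $n/100$ bits. Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the noise variance.
- We express the minimum delay, for every delay sequence, through an explicit *window cost*.
- We design FrameSync and prove a matching lower bound for all randomized online protocols. A polylogarithmic delay overhead costs a factor $\Theta(\log M/\log\log M)$ in accuracy. A constant loss in accuracy requires an overhead polynomial in $M$.
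- For the $\mathrm{Beta}(\alpha,\alpha)$ delays used in [1], we show that accuracy of order $1/\sqrt T$ costs total delay $\Theta(nT^{(1-1/\alpha)/2})$. For constant delays, order $n\sqrt T$ suffices, whereas AdaSparse can need $\Omega(nT^{3/4})$.

## 2 Related Work

### 2.1 Adaptive Compression and Scheduling

Threshold sparsification is analyzed in [2], and online tuning of the sparsity in [3]. Compression and device selection are adapted to random channels in [4, 5]. These works optimize within a given training method, using a model or an upper bound for its convergence. Arbitrary device unavailability is treated in [6], without transmission costs. Adversarial costs are treated in [7], with information freshness as the objective. None of these works compares its delay with that of all learning protocols.

### 2.2 Communication Lower Bounds

The nonconvex lower bounds in [8–11] concern zero-respecting algorithms with particular compressors. The closest is due to Tyurin [11], whose heterogeneous setting, like ours, assumes smoothness of the global loss only. There, bandwidths are fixed and transmitted indices are chosen independently of the data, which excludes threshold sparsifiers. The bit lower bounds in [12, 13] allow arbitrary messages, but grow only logarithmically in $1/\delta$ and do not locate the bits in time. Our bound allows arbitrary messages and specifies who must transmit and when.

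### 2.3 Other Related Techniques

We use chains of hidden directions [14], Bernoulli noise that hides a link [15], and the division of links among machines [16]. Zero-sum masks come from secret sharing and secure aggregation [17]. Decoding a sum from linear hashes goes back to [18]. Nested random sets and reservation prices are standard in online algorithms [19, 20].

## 3 Preliminaries

### 3.1 Distributed Learning System Model

There are $M\ge2$ devices with differentiable losses $f_m:\mathbb R^n\to\mathbb R$, and $f=\frac1M\sum_mf_m$. In each slot $t\in\{1,\dots,T\}$, device $m$ queries one point $\mathbf w$ and receives $\nabla f_m(\mathbf w)+\mathbf z_{m,t}$. We assume:

**A1. Smoothness:** $\nabla f$ is $L$-Lipschitz.

**A2. Initial gap:** $f(\mathbf 0)-\inf f\le\Delta$.

**A3. Bounded noise:** Given the past, the noises of a slot are independent, with mean zero and second moment at most $\sigma^2$.

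Let $\mathcal F$ be the class of these instances. Let $\mathcal F_{\rm loc}\subset\mathcal F$ be the subclass in which every $\nabla f_m$ is $L$-Lipschitz, corresponding to the local smoothness assumption in [1]. Statements refer to $\mathcal F$ unless we say otherwise. Logarithms have base 2, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Communication Model

After the queries of slot $t$, the devices speak in turn. Device $m$ sends a binary string of any length $\ell_{m,t}\ge0$, at a delay of $d_{m,t}\ge0$ per bit. The total delay is

$$\sum_{t=1}^T\sum_{m=1}^Md_{m,t}\ell_{m,t}.$$

This is the cost in [1], measured in bits instead of entries. Silence and the downlink are free, so every device hears all messages.

A *protocol* chooses each query and message as an arbitrary measurable function of the device's own observations, earlier messages and shared randomness. The server outputs $\hat{\mathbf w}$ from the messages and the shared randomness. A *clairvoyant* protocol knows the whole array $d=(d_{m,t})$. An *online* protocol learns the delays of slot $t$ when that slot begins.

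A protocol *achieves* $(B,\delta)$ on $d$ if, for every instance, with probability at least $2/3$ its delay is at most $B$ and $\|\nabla f(\hat{\mathbf w})\|^2\le\delta$. By Markov's inequality, the expectation constraint in [1] gives accuracy $3\delta$ in this sense at a random iterate.

## 4 Framework for Distributed Learning with Scheduled Uploads

For a target $\delta>0$, put

$$R(\delta)=\lfloor L\Delta/\delta\rfloor,\qquad W(\delta)=\max\{1,\lceil\sigma^2/(M\delta)\rceil\}.$$

A *round* is an interval that begins with $W(\delta)$ computing slots and then contains one upload slot for each device. A *schedule* is a sequence of disjoint rounds determined by $d$. Its *cost* is the sum of $d_{m,t}$ over its uploads.

In a round, each device can average $W(\delta)$ stochastic gradients at the current model. The mean over devices has variance at most $\delta$. For any $\mathbf g$, smoothness gives

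$$f(\mathbf w-\mathbf g/L)\le f(\mathbf w)-\frac{\|\nabla f(\mathbf w)\|^2}{2L}+\frac{\|\mathbf g-\nabla f(\mathbf w)\|^2}{2L}.\tag{1}$$

If each upload carries $n$ exact entries, $N$ rounds therefore give $\frac1N\sum_{k<N}\mathbb E\|\nabla f(\mathbf w_k)\|^2\le2L\Delta/N+\delta$. Counting bits takes more care, because local gradients can be arbitrarily large.

**Proposition 1.** *A schedule with a known number $N$ of rounds and cost at most $Z$ yields a protocol achieving*

$$\Big(C(n\log M+\log T)Z,\ \ C\Big(\frac{L\Delta}{N+1}+\delta\Big)\Big).$$

*The protocol is online if the schedule is.*

*Proof.* If $N<100$, output $\mathbf 0$, since $\|\nabla f(\mathbf 0)\|^2\le2L\Delta$. Otherwise let $N'=\lfloor N/100\rfloor$ and $\epsilon^2=L\Delta/N'+\delta$. Starting at $\mathbf w_0=\mathbf 0$, perform $N'$ steps of the following form. A step may use several rounds.

1. **Rounding:** Device $m$ rounds its averaged gradient to the nearest $\epsilon\mathbf a_m/\sqrt n$ with $\mathbf a_m\in\mathbb Z^n$. Let $\mathbf a=\sum_m\mathbf a_m$ and $\mathbf g=\epsilon\mathbf a/(M\sqrt n)$.
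2. **Hashing:** In each round of the step, a fresh shared $\boldsymbol\eta$ is drawn uniformly from $[0,1]^n$. Device $m$ sends the first $b$ bits of the fractional part of $\langle\boldsymbol\eta,\mathbf a_m\rangle$. This locates $\langle\boldsymbol\eta,\mathbf a\rangle$ modulo 1 in an arc of length $M2^{-b}$.
3. **Decoding:** After the $r$-th round of the step, the server accepts an integer vector of norm at most $rM\sqrt n$ that fits all $r$ arcs, if one exists. It treats this vector as $\mathbf a$ and moves by $-\mathbf g/L$.

By a volume comparison, there are at most $(7rM)^n$ candidates in round $r$. For a candidate $\mathbf a'\ne\mathbf a$, the value $\langle\boldsymbol\eta,\mathbf a'-\mathbf a\rangle$ is uniform modulo 1. A step is therefore decoded wrongly with probability at most

$$\sum_{r\ge1}(7rM)^n(2M2^{-b})^r\le\frac1{100T},$$

for a suitable $b=O(n\log M+\log T)$.

Consider the run without decoding errors, continued beyond the schedule if necessary. In each step, $\mathbb E\|\mathbf g-\nabla f(\mathbf w_k)\|^2\le2\delta+\epsilon^2/2\le3\epsilon^2$. By (1), the averages over steps of $\mathbb E\|\nabla f(\mathbf w_k)\|^2$ and $\mathbb E\|\mathbf g\|^2$ are at most $5\epsilon^2$ and $16\epsilon^2$.

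A step uses at most $1+\|\mathbf g\|/\epsilon$ rounds, so the expected total is at most $5N'$. The total thus exceeds $N$ with probability at most $0.05$. A uniformly random iterate has squared gradient norm above $25\epsilon^2$ with probability at most $0.2$. The three failure probabilities sum to less than $1/3$. □

## 5 Online Upload Design

### 5.1 Delay Minimization

Let $B^\star_d(\delta)$ be the infimum of the $B$ for which some clairvoyant protocol achieves $(B,\delta)$ on $d$.

For $K,A\ge1$, an online scheme is *$(K,A)$-competitive* if the following holds for all problem parameters under consideration. Given $B$ and $\delta$, it achieves $(KB,A\delta)$ on every $d$ on which some clairvoyant protocol achieves $(B,\delta)$. Remark 2 explains why the budget is an input.

### 5.2 Problem Reformulation via Window Cost

A *window* is an interval $I\subseteq\{1,\dots,T\}$. Define $\operatorname{cost}(I)=\sum_m\min_{t\in I}d_{m,t}$ and

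$$\mathcal D_d(\delta)=\min\Big\{\sum_{r=1}^{R(\delta)}\operatorname{cost}(I_r):\ I_1,\dots,I_{R(\delta)}\text{ disjoint},\ |I_r|\ge W(\delta)\Big\}.\tag{2}$$

The value is $+\infty$ if no such windows exist. It can be computed by dynamic programming.

**Proposition 2.** *There is an absolute constant $C_2$ such that, if $n\ge\log T$ and $\mathcal D_d(\delta)<\infty$, a clairvoyant protocol achieves $(C_2n\log M\cdot\mathcal D_d(\delta),\,C_2\delta)$.*

*Proof.* Pair consecutive optimal windows. Compute in the first window of each pair, and let each device upload in its cheapest slot of the second. Apply Proposition 1 with $N=\lfloor R(\delta)/2\rfloor$. □

### 5.3 FrameSync Algorithm

Suppose we are given $D\ge\mathcal D_d(\delta)$. Write $R=R(\delta)$ and $W=W(\delta)$. If $R=0$, output $\mathbf 0$. Otherwise set $\theta=2D/R$.

Divide time into consecutive *frames*. A frame ends as soon as its length is at least $W$ and its cost is at most $\theta$. This can be decided online.

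**Algorithm 1: FrameSync**

> **Inputs:** $\delta$, $D$ and $\kappa\ge2$.
>
> **Initialization:** $h=\lceil\log M/\log\kappa\rceil$ and $N=\lfloor R/(2h+2)\rfloor$.
>
> **For** each of $N$ rounds:
>
> 1. Use one frame for computation.
> 2. In each of the next $h$ frames, let $\pi_m$ be the smallest delay of device $m$ in the preceding frame. If the device has not yet uploaded in this round, it uploads in the first slot with
> $$d_{m,t}\le\kappa(\pi_m+\theta/M).$$

**Proposition 3.** *At least $R/2$ frames are completed. FrameSync produces $N$ rounds at cost at most $2\kappa D$. Hence, for $n\ge\log T$, it achieves $(C\kappa nD\log M,\ Ch\delta)$.*

*Proof.* At least $R/2$ optimal windows in (2) have cost at most $\theta$. Enlarging a window cannot raise its cost. By induction, the $i$-th frame ends no later than the $i$-th of these windows. This proves the first claim, and FrameSync uses only $N(h+1)\le R/2$ frames.

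Suppose a device misses all $h$ upload frames of a round. Its smallest delay in the first exceeds $\kappa\theta/M$. In each later one, its smallest delay exceeds $\kappa$ times the preceding one. In the last it exceeds $\kappa^h\theta/M\ge\theta$, which contradicts the definition of a frame.

Since $\sum_m\pi_m\le\theta$, the thresholds in a frame sum to at most $2\kappa\theta$. The total cost is at most $\kappa\theta R=2\kappa D$. Finally, $N+1>L\Delta/((2h+2)\delta)$, so Proposition 1 gives the last claim. □

### 5.4 Age-Based FrameSync

With smooth local losses, stale gradients remove the factor $h$. We state this variant in the units of [1], where an upload is $n$ exact entries.

Run one round of FrameSync with $\kappa=2$ to collect all averaged gradients at $\mathbf w_0=\mathbf 0$. Each step $k\ge1$ then uses one frame to compute at $\mathbf w_k$ and one to upload. A device whose last report is $a_m\ge1$ steps old uploads in the first slot with $d_{m,t}\le\theta a_m/M$. As in [6], the server averages the latest reports. It calls this average $\mathbf v_k$ and sets $\mathbf w_{k+1}=\mathbf w_k-\mathbf v_k/(4L)$.

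**Proposition 4.** *On $\mathcal F_{\rm loc}$, suppose $R\ge4(\lceil\log M\rceil+1)$. This variant completes $N=\lfloor R/8\rfloor$ steps, the values $d_{m,t}$ at its uploads sum to at most $3D$, and*

$$\frac1N\sum_{k<N}\mathbb E\|\nabla f(\mathbf w_k)\|^2\le\frac{8L\Delta}N+2\delta=O(\delta).$$

*Proof.* The variant uses at most $h+1+2N\le R/2$ frames. The ages at a device's uploads sum to at most $N$. The cost is therefore at most $4\theta h+\theta N\le3D$.

A device that does not upload in a step has smallest delay above $\theta a_m/M$ in the upload frame. The ages of these devices therefore sum to at most $M$. Put

$$x_k=\|\mathbf w_{k+1}-\mathbf w_k\|,\qquad x_k^*=\max_{1\le a\le k}\frac1a\sum_{i=k-a}^{k-1}x_i,\qquad x_0^*=0.$$

Then $\mathbf v_k-\nabla f(\mathbf w_k)$ is a staleness error of norm at most $Lx_k^*$ plus an average of $MW$ uncorrelated noises. That average has second moment at most $\delta$.

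The one-sided Hardy–Littlewood maximal inequality [21] states that $\sum_k(x_k^*)^2\le4\sum_kx_k^2$. Smoothness gives, as in [22],

$$f(\mathbf w_{k+1})\le f(\mathbf w_k)-\frac{\|\nabla f(\mathbf w_k)\|^2}{8L}-\frac{3L}2x_k^2+\frac{\|\mathbf v_k-\nabla f(\mathbf w_k)\|^2}{8L}.$$

Sum over $k$ and take expectations. Staleness contributes at most $L\sum_k\mathbb Ex_k^2$, which the negative term absorbs. Noise contributes at most $N\delta/(4L)$. Rearranging proves the claim. □

## 6 Theoretical Performance Analysis

We now show that no protocol can substantially beat (2). In the usual chain of $J$ hidden directions [14], correlation of order $J^{-1/2}$ with one direction can reveal the next, and such a hint takes few bits. Our loss reveals a new direction only near one specific point. Further terms remove the spurious stationary points that this localization creates.

### 6.1 A Loss with Localized Pointers

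Fix an integer $q\ge3$ and orthonormal vectors $U=(\mathbf u_1,\dots,\mathbf u_J)$ in $\mathbb R^n$. The *color* of index $j$ is $j\bmod q$, and $\equiv$ denotes congruence modulo $q$. Write $y_j=\langle\mathbf x,\mathbf u_j\rangle$ and $\mathbf p_j=\sum_{i\le j}\mathbf u_i$. A point is *near* $\mathbf p_j$ if its distance from $\mathbf p_j$ is less than $1/2$.

Fix three smooth functions on $\mathbb R$, each with compactly supported derivative:

- $\beta\in[0,1]$ equals 1 on $(-\infty,1/16]$ and 0 on $[1/8,\infty)$.
- $\omega\in[0,1]$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.
- $\phi$ is nondecreasing, and $\phi(s)=s$ on $[-4,4]$.

For parameters $0<\tau\le1/16$ and $\Lambda\ge4$, let $\rho(s)=\int_0^s\omega(v/\tau-1)\,dv$. Thus $\rho=0$ on $(-\infty,2\tau]$ and $\rho'=1$ on $[3\tau,\infty)$. Define

$$P_j=\sum_{i<j}(y_i-1)^2+y_j^2,\qquad Q_j=\|\mathbf x-\mathbf p_{j-1}\|^2,\qquad S_j^c=\sum_{i>j,\ i\equiv c}\omega(y_i/\tau)^2,$$

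$$\psi_j=5\tau^2\phi(y_j/\tau),\qquad\chi=\beta\big(\|\mathbf x\|^2/(\Lambda J)\big).$$

For each color $c$, define the *pointers* $\Pi^c$ and the *repair terms* $E^c$ by

$$\Pi^c=\sum_{j\equiv c}\beta(Q_j)\psi_j,\qquad E^c=\sum_{j=1}^J\beta(P_j)\big(1-\beta(S_j^c)\big)\psi_j.$$

The loss is

$$F=\frac12\|\mathbf x\|^2-\sum_{c=0}^{q-1}\Phi^c,\qquad\Phi^c=\Pi^c+\chi\Big(E^c+\sum_{j\equiv c}\rho(y_j)\Big).\tag{3}$$

**Lemma 1.** *There are $\tau$ and $\Lambda$, depending only on $q$, such that:*

*(a) $\|\nabla\Pi^c\|\le1$, $\|\nabla\Phi^c\|\le C\sqrt J$, $\|\nabla^2\Phi^c\|\le C/\tau$ and $F(\mathbf 0)-\inf F\le2J$.*

*(b) If $\|\nabla F(\mathbf x)\|<\tau$, then $\mathbf x$ is near $\mathbf p_J$.*

*Proof.* (a) A nonnegative function $Z$ with $\|\nabla^2Z\|\le a$ satisfies $\|\nabla Z\|^2\le2aZ$. Hence $\beta(Z)$ has gradient at most $C\sqrt a$ and Hessian at most $Ca$. We may take $a=2$ for $P_j$ and $Q_j$, $a=C/\tau^2$ for $S_j^c$, and $a=2/(\Lambda J)$ for the argument of $\chi$.

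The closed sets $\{P_j\le1/8\}$ are pairwise disjoint, and $Q_j\ge P_j$. Locally, at most one index $j$ therefore contributes to the pointers and repair terms. By the product rule, each $\Pi^c$ and $E^c$ has absolute value at most $C\tau^2$, gradient at most $C\tau$ and Hessian at most $C$.

A sum of terms $\rho(y_j)$ over distinct indices has value at most $\sqrt J\|\mathbf x\|$, gradient at most $\sqrt J$ and Hessian at most $C/\tau$. On the support of $\chi$ we have $\|\mathbf x\|^2\le\Lambda J$. For small $\tau$, the derivative bounds follow, with $C$ independent of $\Lambda$. Also $F(\mathbf 0)=0$ and $F\ge\frac12\|\mathbf x\|^2-\sqrt J\|\mathbf x\|-1\ge-2J$.

(b) If $\|\mathbf x\|^2\ge\Lambda J/16$, then $\|\nabla F\|\ge\sqrt{\Lambda J}/4-Cq\sqrt J\ge1$ for large $\Lambda$. Otherwise $\chi=1$ locally, and $F=G-V$ with

$$G=\frac12\|\mathbf x\|^2-\sum_j\rho(y_j),\qquad V=\sum_c(\Pi^c+E^c).$$

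For small $\tau$, the hypothesis gives $\|\nabla G\|\le\tau+Cq\tau\le1/8$. Let $\partial_i$ be the derivative along $\mathbf u_i$. Then $\partial_iG=y_i-1$ if $y_i\ge3\tau$, and $\partial_iG=y_i$ if $y_i\le2\tau$.

Suppose some $y_j<3\tau$, and take the first such $j$. Then $P_j\le\|\nabla G\|^2+9\tau^2<1/16$. So, locally,

$$V=\Gamma\psi_j,\qquad\Gamma=\beta(Q_j)+\sum_c\big(1-\beta(S_j^c)\big).$$

If $y_i\ge2\tau$ for some $i>j$, then some $S_j^c\ge1$. If not, then $Q_j\le\|\nabla G\|^2+9\tau^2<1/16$. In both cases $\Gamma(\mathbf x)\ge1$.

Since $S_j^c$ does not involve $y_j$, we have $|\partial_j\Gamma|\le C$. Consequently,

$$\partial_jF\le y_j-5\tau\phi'(y_j/\tau)+C\tau^2.$$

This is at most $-2\tau+C\tau^2$ if $y_j\ge-4\tau$, and at most $-4\tau+C\tau^2$ otherwise. For small $\tau$, both bounds contradict $\|\nabla F\|<\tau$.

Thus all $y_j\ge3\tau$, and $\|\mathbf x-\mathbf p_J\|=\|\nabla G\|\le1/8$. □

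Let $\Phi_k^c$ and $\Pi_k^c$ be given by the same formulas with all indices restricted to at most $k$, keeping $\chi$ unchanged. Call $\mathbf x$ *$k$-quiet* if $\|\mathbf x\|^2>\Lambda J$, or if $y_i<\tau$ for all $i>k$.

**Lemma 2.** *(a) Around a $k$-quiet point $\mathbf x$, we have $\Phi^c-\Pi^c=\Phi_k^c-\Pi_k^c$. We also have $\Pi^c=\Pi_k^c$ there, unless $c\equiv k+1$ and $\mathbf x$ is near $\mathbf p_k$.*

*(b) If $c\not\equiv k$, then $\Phi_k^c$ and $\Pi_k^c$ do not involve $\mathbf u_k$.*

*Proof.* (a) If $\|\mathbf x\|^2>\Lambda J$, all these functions vanish locally. Otherwise $\rho(y_i)$ and $\omega(y_i/\tau)$ vanish locally for $i>k$. Hence the repair terms with $j\ge k$ vanish, and the other repair terms equal their truncations. For $j\ge k+2$, we have $Q_j\ge(1-y_{k+1})^2>1/8$. Among the deleted terms, only pointer $k+1$ can be active, and it is supported near $\mathbf p_k$.

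(b) The truncated repair term with $j=k$ is zero. Every other occurrence of $\mathbf u_k$ belongs to the color of $k$. □

### 6.2 Upper Bound on Progress

Assume $J\le n/2$, and draw $U$ sequentially. Given $\mathbf u_{<j}$, choose $n'=\lceil n/2\rceil$ orthonormal vectors orthogonal to them by a fixed rule. Let $\mathbf u_j$ be their sum with independent random signs, divided by $\sqrt{n'}$. Then $U$ has a finite support $\mathcal U$.

For $\mathbf x$ fixed given $\mathbf u_{<j}$ and $a>0$,

$$\Pr[\langle\mathbf x,\mathbf u_j\rangle\ge a]\le e^{-na^2/(4\|\mathbf x\|^2)},\qquad\Pr[\mathbf x\text{ is near }\mathbf p_j]\le e^{-n/16}.\tag{4}$$

The first bound is Hoeffding's inequality. The second follows from it, because any two values of $\mathbf u_j$ that make $\mathbf x$ near $\mathbf p_j$ have inner product above $1/2$.

Give each color $c\in\{1,\dots,q-1\}$ an owner $o(c)$ among the devices, with $o(c)\ne o(c+1)$ for $c\le q-2$. Let

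$$F_m=\frac12\|\mathbf x\|^2-\Phi^0-M\sum_{c:\,o(c)=m}\Phi^c.\tag{5}$$

These losses average to $F$. In slot $t$, device $m$ receives

$$\nabla F_m-(\xi_{m,t}/\mu-1)\nabla\Pi^0,\tag{6}$$

where the $\xi_{m,t}$ are independent Bernoulli($\mu$) variables and $0<\mu\le1$. When $\xi_{m,t}=0$, the pointers of color 0 cancel from the answer.

Fix a protocol and a delay array, and treat the output as a query in slot $T+1$. By *coins* we mean the shared randomness and all $\xi_{m,t}$. Define the following times, which may be infinite:

- $t_j$ is the first slot with a query near $\mathbf p_j$.
- $s_j$ is the first slot in which pointer $j$ is *read*. This means that some device $m$ queries near $\mathbf p_{j-1}$, and either $m$ owns the color of $j$, or $j\equiv0$ and $\xi_{m,t}=1$.

Let $\mathcal R_k$ be the run with the same coins and all functions truncated at $k$. Let $\mathcal E$ be the event that, for every $k<J$, all queries of $\mathcal R_k$ are $k$-quiet.

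**Lemma 3.** *The event $\mathcal E$ fails with probability at most $J^2(MT+1)e^{-n\tau^2/(4\Lambda J)}$. On $\mathcal E$, the true run agrees with $\mathcal R_k$ up to and including the queries of slot $s_{k+1}$. If also $t_J<\infty$, then*

$$t_{j-1}\le s_j<t_j\qquad(1\le j\le J).\tag{7}$$

*Proof.* The run $\mathcal R_k$ depends only on the coins and $\mathbf u_{\le k}$. The probability bound follows from (4) and a union bound over $k$, over $i>k$ and over the queries.

On $\mathcal E$, Lemma 2(a) shows that the true and truncated answers coincide until pointer $k+1$ is read. The agreement follows by induction on the slots.

A point near $\mathbf p_j$ is not $(j-1)$-quiet. So $t_j<\infty$ implies $s_j<t_j$. By definition, $t_{j-1}\le s_j$. Downward induction from $j=J$ proves (7). □

### 6.3 Lower Bound on Transmitted Bits

**Lemma 4.** *Assume $T\le n/100$. Let $j<J$ have color $c\in\{1,\dots,q-2\}$, and let $m=o(c)$. The probability that $\mathcal E$ holds, $t_J<\infty$, and device $m$ sends at most $n/100$ bits in $[s_j,s_{j+1})$ is at most $MTe^{-n/25}$.*

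*Proof.* Condition on the coins and $\mathbf u_{<j}$. This fixes $\mathcal R_{j-1}$ and the first slot $s$ in which device $m$ queries near $\mathbf p_{j-1}$ in that run. On $\mathcal E$, we have $s=s_j$.

A *script* is a list of $T$ messages for device $m$ that agrees with $\mathcal R_{j-1}$ before slot $s$ and contains at most $\ell=\lfloor n/100\rfloor$ bits from then on. Counting both contents and timing, the number of scripts is at most

$$2^\ell\binom{T+\ell}{\ell}\le2^{3n/100}.$$

For each script, simulate the other devices with their oracles truncated at $j$. By Lemma 2(b), this does not involve $\mathbf u_j$. The simulations therefore produce a fixed set of at most $MT2^{3n/100}$ query points.

In the event of the lemma, the true messages of device $m$ before $s_{j+1}$, followed by silence, form a script. By Lemma 3, its simulation reproduces the other devices' queries through slot $s_{j+1}$. In that slot, device $o(c+1)\ne m$ queries near $\mathbf p_j$. By (4), the fixed set contains such a point with probability at most $MT2^{3n/100}e^{-n/16}\le MTe^{-n/25}$. □

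### 6.4 Synchronization Bound

Lemma 4 constrains only the owners. We now add masks that make the run look almost the same whoever the owners are, so that the constraint applies to all devices at once.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Suppose*

$$n\ge C_1T\log(MT).\tag{8}$$

*For every $\delta>0$, there is a distribution on $\mathcal F$, independent of the protocol and of $d$, under which every protocol satisfies one of the following with probability at least $0.9$:*

*(i) $\|\nabla f(\hat{\mathbf w})\|^2>\delta$.*

*(ii) There are $R(C_1\delta)$ disjoint windows of length at least $W(C_1\delta)$, in each of which every device sends at least $n/100$ bits.*

*The same holds on $\mathcal F_{\rm loc}$, with $C_1$ depending only on $M$.*

*Proof.* Let $R=\min\{R(C_1\delta),T+1\}$ and $W=W(C_1\delta)$. We may assume $R\ge1$. It suffices to prove the statement with $R$ windows, because $T+1$ disjoint windows cannot exist. Take $q=3$ for $\mathcal F$ and $q=M+2$ for $\mathcal F_{\rm loc}$. Let $J=2qR$.

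**Scaling.** By Lemma 1, some $H$ depending only on $q$ bounds $\|\nabla^2F\|$. In the case of $\mathcal F_{\rm loc}$, let $H$ also bound the Hessians of the losses (5). Put

$$\lambda=\frac{2\sqrt\delta}\tau,\qquad\mu=\frac{\lambda^2}{\lambda^2+\sigma^2},\qquad f_m(\mathbf w)=\frac{\lambda^2H}LF_m\Big(\frac{L\mathbf w}{\lambda H}\Big).$$

Scale the oracle (6) accordingly. Then A1 holds, and the noise has second moment at most $\lambda^2(1-\mu)/\mu=\sigma^2$. The initial gap is at most $2J\lambda^2H/L\le\Delta$ for large $C_1$.

We work with the unscaled variable. If (i) fails, Lemma 1(b) gives $t_J\le T+1$. Whenever $t_0<\dots<t_J\le T+1$, define the disjoint windows

$$I_r=[t_{q(r-1)},t_{qr}),\qquad1\le r\le2R.$$

Let $\mathcal A_m$ be the event that either $t_J=\infty$, or these windows are defined and device $m$ sends at least $n/100$ bits in each. Since $J\le4qT$, Lemmas 3 and 4 and condition (8) give, for large $C_1$ and the losses (5),

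$$\Pr[\mathcal A_{o(c)}\text{ fails}]\le\frac1{100M}\qquad(1\le c\le q-2).\tag{9}$$

**All devices, in $\mathcal F_{\rm loc}$.** Set $o(c)=c$ for $c\le M$ and $o(M+1)=1$. By (9), all the events $\mathcal A_m$ hold together with probability at least $0.99$.

**All devices, in $\mathcal F$.** For an integer vector $\mathbf v$ indexed by $\mathcal U\times\{1,2\}$, write

$$\Phi[\mathbf v]=\sum_{U'\in\mathcal U}\sum_{c=1}^2v_{U',c}\,\Phi^c_{U'},$$

where $\Phi^c_{U'}$ is built from $U'$. Let $\mathbf e_{U,c}$ denote the unit vectors. Independently of $U$, draw all entries of $\mathbf v_1,\dots,\mathbf v_{M-1}$ independently and uniformly from $\{1,\dots,200M\}$. Replace (5) by

$$F_m=\frac12\|\mathbf x\|^2-\Phi^0_U-M\Phi[\mathbf v_m],\qquad\mathbf v_M=\mathbf e_{U,1}+\mathbf e_{U,2}-\sum_{i<M}\mathbf v_i.\tag{10}$$

Keep the noise in (6). The average loss is still $F$, so the scaled instance lies in $\mathcal F$.

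Fix $m$ and any $m'\ne m$, and consider a second experiment. Draw $\mathbf v_1,\dots,\mathbf v_{M-1}$ as before and set $\mathbf v_M=-\sum_{i<M}\mathbf v_i$. Then add $\mathbf e_{U,1}$ to $\mathbf v_m$ and $\mathbf e_{U,2}$ to $\mathbf v_{m'}$.

The relation for $\mathbf v_M$ in (10) holds in both experiments. Given $U$, they differ by shifting at most two uniform entries by one. Their total variation distance is therefore at most $1/(100M)$.

In the second experiment, the losses are those of (5) with $o(1)=m$ and $o(2)=m'$, plus masks independent of $U$. Condition on the masks and let each device add its mask's gradient to its own answers. This is a protocol for (5) with the same queries and messages, so (9) applies to it.

The event $\mathcal A_m$ is defined by $U$, the queries and the messages, without reference to owners. Under (10), it therefore fails with probability at most $2/(100M)$. By a union bound, all the $\mathcal A_m$ hold together with probability at least $0.98$.

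**Window lengths.** Call $r$ *short* if $\xi_{m,t}=1$ for some $m$ and some slot $t\le T$ with $t_{qr-1}\le t<t_{qr-1}+W-1$. The event $t_{qr-1}=t$ is independent of the variables $\xi$ from slot $t$ onward. Hence, for large $C_1$,

$$\Pr[r\text{ is short}]\le M\mu(W-1)\le\frac{\lambda^2}{C_1\delta}\le0.01.$$

By Markov's inequality, more than $R$ indices are short with probability at most $0.02$. If (7) holds and $r$ is not short, then $t_{qr}>s_{qr}\ge t_{qr-1}+W-1$, so $|I_r|\ge W$.

Under (5), the event that $t_J<\infty$ and fewer than $R$ of the windows have length at least $W$ thus has probability at most $0.03$. Under (10), the same total variation comparison bounds it by $0.04$. The total failure probability is below $0.1$. □

**Remark 1.** For large $C_1$, Lemma 1(a) shows that the instances in $\mathcal F_{\rm loc}$ satisfy $\|\nabla f_m-\nabla f\|^2\le L\Delta$. Their global losses also attain a minimum. They therefore meet all four assumptions of [1], with similarity parameter $\zeta^2=L\Delta$. The masked losses (10) have finite local smoothness and similarity constants, but these may be very large.

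### 6.5 Lower Bound for Online Protocols

**Proposition 5.** *Every online scheme that is $(K,A)$-competitive under (8), randomized or not, satisfies*

$$A=\Omega\Big(\frac{\log M}{\log(2K\log M)}\Big).$$

*Proof.* Let $h=\lceil2C_1C_2A\rceil$ and $a=\lfloor M^{1/(2h)}\rfloor$. Take $\sigma=0$, any integer $k\ge1$, $T=2hk$ and $n$ satisfying (8).

Split time into $k$ epochs of $2h$ slots. Independently in each epoch, draw a uniformly random chain of device sets

$$X_1\supseteq\dots\supseteq X_{2h},\qquad|X_i|=a^{2h-i}.$$

Call the single device in $X_{2h}$ the *survivor*. In the $i$-th slot of the epoch, the delay is $1/|X_i|$ on $X_i$ and zero elsewhere.

Each pair of slots $\{2i-1,2i\}$ has cost $1/a$. Hence $\mathcal D_d(L\Delta/(hk))\le hk/a$ for every outcome. By Proposition 2, a clairvoyant protocol achieves

$$B=\frac{C_2nhk\log M}a,\qquad\delta=\frac{C_2L\Delta}{hk}.$$

Give these inputs to the online scheme. Stop its transmissions before its delay would exceed $KB$, which leaves its successful runs unchanged. Draw the instance from Theorem 1 for accuracy $A\delta$, independently of $d$.

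Consider a slot $t$ that is the $i$-th of its epoch. Given the instance, the coins and the delays so far, the message lengths in this slot are fixed, and the survivor is uniform on $X_i$. The survivor's expected message length is

$$\frac1{|X_i|}\sum_{m\in X_i}\ell_{m,t},$$

which equals the delay of the slot. So the expected total delay equals the expected number of bits that survivors send in their own epochs.

With probability at least $2/3-0.1>1/2$, Theorem 1 supplies $R(C_1A\delta)\ge2k$ windows. At most $k-1$ of them cross an epoch boundary. In each of the others, the survivor sends at least $n/100$ bits. Therefore $KB\ge nk/200$, which gives

$$M^{1/(2h)}\le2a\le400C_2Kh\log M.$$

Either $h\ge\log M$, or $2h\ge\log M/\log(400C_2K\log^2M)$. Since $h=O(A)$, the claim follows. □

### 6.6 Optimality of FrameSync

**Theorem 2.** *There is an absolute constant $C$ such that, under (8):*

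*(a) For every delay array $d$ and every $\delta>0$,*

$$\frac n{100}\,\mathcal D_d(C\delta)\ \le\ B_d^\star(\delta)\ \le\ Cn\log M\cdot\mathcal D_d(\delta/C).$$

*(b) For every $K\ge C\log^2M$, the infimum of the $A\ge1$ for which a $(K,A)$-competitive online scheme exists is*

$$\Theta\Big(1+\frac{\log M}{\log K}\Big).$$

*FrameSync attains this order.*

*(c) On $\mathcal F_{\rm loc}$, part (a) holds and FrameSync is $(C,C)$-competitive, when $C$ and the constant in (8) are allowed to depend on $M$ alone.*

*Proof.* Suppose a clairvoyant protocol achieves $(B,\delta)$. With positive probability it succeeds and alternative (ii) of Theorem 1 holds. Each of those windows $I$ contributes delay at least $\frac n{100}\operatorname{cost}(I)$. Hence

$$\mathcal D_d(C_1\delta)\le100B/n.\tag{11}$$

Since $\mathcal D_d$ is nonincreasing, (11) and Proposition 2 prove (a).

By (11), FrameSync may be run with target $C_1\delta$ and $D=100B/n$. By Proposition 3, it is

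$$\big(C'\kappa\log M,\ C'(1+\log M/\log\kappa)\big)\text{-competitive}$$

for an absolute constant $C'$. For (b), take $\kappa=K/(C'\log M)$, which is at least $\max\{2,\sqrt K\}$ when $C$ is large. Proposition 5 gives the matching lower bound, because $\log(2K\log M)=O(\log K)$ in this range.

For (c), use the $\mathcal F_{\rm loc}$ version of Theorem 1 and take $\kappa=2$. □

**Remark 2.** A scheme told only $\delta$ has no competitive ratio independent of the range of the delays. Take $\sigma=0$, $R=R(\delta)\ge CA$ and $T\ge CR$. Let all delays equal $\sqrt\nu$ in the first half of the horizon, and either $1$ or $\nu$ in the second half. By Proposition 2, the clairvoyant delays are $O(nMR\log M)$ and $O(\sqrt\nu\,nMR\log M)$, respectively.

Couple the two online runs so that their first halves agree. With positive probability, both succeed and the conclusion of Theorem 1 holds for the second. The second run then sends $\Omega(nMR/A)$ bits. The two delay guarantees allow it only $O(KnMR\log M/\sqrt\nu)$ bits in each half. Thus $KA\log M=\Omega(\sqrt\nu)$.

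## 7 Examples

### 7.1 Random Delays

The experiments in [1] use independent $\mathrm{Beta}(\alpha,\alpha)$ delays and report large gains for small $\alpha$. We can identify the best possible order.

**Corollary 1.** *Fix $M,L,\Delta,\sigma$ and $\alpha>0$, and assume (8). Let the delays be i.i.d. on $[0,1]$ with $\Pr[d_{m,t}\le x]=\Theta(x^\alpha)$. For a large enough constant $c_0$ and all large $T$, with probability at least $0.9$ over $d$,*

$$B_d^\star(c_0/\sqrt T)=\Theta\big(nT^{(1-1/\alpha)/2}\big).$$

*This holds on both $\mathcal F$ and $\mathcal F_{\rm loc}$, and FrameSync attains this order.*

*Proof.* Let $\delta=c/\sqrt T$ for a fixed $c$ with $c^2>2L\Delta\sigma^2/M$. For large $T$, we have $R=R(\delta)=\Theta(\sqrt T)$ and $RW(\delta)\le T$.

The minimum of $\lfloor T/R\rfloor$ delays has mean $O((R/T)^{1/\alpha})$. Equal windows and Markov's inequality give $\mathcal D_d(\delta)=O(MR(R/T)^{1/\alpha})$ with probability at least $0.95$.

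Conversely, let $x$ be a small constant times $(R/T)^{1/\alpha}$. The expected number of delays below $x$ is at most $MR/40$. With probability at least $0.95$, there are at most $MR/2$ of them. Since (2) sums $MR$ distinct entries of $d$, it is then at least $MRx/2$.

Apply Theorem 2 and Proposition 3 with the corresponding values of $c$. □

There is a transition at $\alpha=1$. For uniform delays, the optimal total delay per model coordinate stays bounded as $T$ grows. For $\alpha<1$, it tends to zero.

### 7.2 Comparison with AdaSparse

Count exact entries as in [1], fix $n$, and let every per-entry delay be 1. By Section 4 and Proposition 3, FrameSync reaches expected accuracy $O(1/\sqrt T)$ on every instance with delay $O(n\sqrt T)$.

Now run AdaSparse with a constant learning rate and no noise on $f_1(\mathbf w)=\langle\mathbf 1,\mathbf w\rangle=-f_2(\mathbf w)$. In the $a$-th slot after an upload, all entries of a device's error-corrected gradient have magnitude $a$. Staying silent therefore requires a threshold $\lambda_{m,t}\ge a$. If the device uploads $k$ times, convexity gives

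$$\sum_t\lambda_{m,t}^2\ge\frac{(T-k)^3}{3(k+1)^2}.$$

For the tunings under which [1] proves the rate $O(1/\sqrt T)$, its Corollary 2 bounds the left side by $O(T^{3/2})$. Hence $k=\Omega(T^{3/4})$, and the delay of AdaSparse is $\Omega(nT^{3/4})$.

## 8 Conclusion

In high dimension, the worst-case delay of nonconvex distributed learning is governed by the window cost (2). Up to the stated factors, no sparsifier or encoding improves on sending full updates at well-chosen times. FrameSync chooses these times online, with the smallest possible order of loss in accuracy for delay overheads $K\ge C\log^2M$.

Several limitations remain. The bounds in Theorem 2(a) differ by a factor $\log M$ in delay. The decoder in Proposition 1 uses exhaustive search, although the versions with exact entries need no decoder. The lower bounds require (8). Finally, the sharp dependence on $M$ in Theorem 2(b) is proved for $\mathcal F$. For $\mathcal F_{\rm loc}$, our bounds are tight for each fixed $M$, and we have not determined the optimal dependence on $M$.
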